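# Sharp convergence rates of the iterative complex factorization algorithm for Bayesian variable selection regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative complex factorization (ICF) algorithm of Zhou and Guan solves a penalized regression system from the Cholesky factor of the unpenalized one. Their convergence theorem says that some relaxation parameter works, and it does not bound the rate. We strengthen it in two ways. For every design, we give an explicit parameter and prove that the self-tuning rule used in practice converges geometrically. The best rate can nevertheless be exponentially poor in the dimension, even for nearly orthonormal designs. For random designs, we obtain sharp dimension-free rates. With $n$ observations, $p$ independent covariates, $p/n\to c\in(0,1)$ and ridge penalty $\lambda$, the optimal convergence factor is asymptotic to $2p\lambda/\{(n-p+\lambda)^2+2p\lambda\}$, uniformly in $\lambda>0$. We also find the best possible bounds for arbitrary and for sorted diagonal penalties. For correlated covariates, a rate free of the dimension and the penalty holds in the sample exactly when it holds in the population.

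**Keywords:** barrier method, Cholesky decomposition, Marchenko–Pastur law, relaxation parameter, ridge regression.

## 1 Introduction

A Markov chain sampler for Bayesian variable selection regression (BVSR) solves a new penalized linear system at each step. Zhou and Guan (2019) introduced ICF to bring the cost of a solve down from cubic to quadratic in the model size. The saving requires a number of iterations that does not grow with the model. They observed this numerically, and here we determine conditions under which it holds.

### 1.1 Linear system and iteration

Let $X$ be a real $n\times p$ matrix with columns $X_1,\dots,X_p$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with all $\sigma_j>0$. The system is
$$(X^tX+\Sigma^2)\hat\beta=z.\tag{1}$$
BVSR uses $\Sigma^2=\lambda I$, where $\lambda$ changes along the chain. Write $X^tX=R^tR$ with $R$ upper triangular, and put
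$$A=R^tR+\Sigma^2,\qquad S=R^t\Sigma-\Sigma R,\qquad H=(R+i\Sigma)^*(R+i\Sigma)=A+iS.$$
One ICF step with relaxation parameter $\omega$ costs $O(p^2)$ operations and reads
$$\beta^{(k+1)}=\operatorname{Re}\big[(1-\omega)\beta^{(k)}+\omega H^{-1}(iS\beta^{(k)}+z)\big].\tag{2}$$
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_A^2=v^*Av$, $s_{\min}$ is the least singular value, and $\rho$ is the spectral radius.

### 1.2 Convergence and its rate

Zhou and Guan showed that (2) multiplies the error by
$$\Psi(\omega)=I-\omega P,\qquad P=\{I+(A^{-1}S)^2\}^{-1},$$
and that the eigenvalues of $A^{-1}S$ are $\pm i\eta_j$ with $0\le\eta_j<1$. Let $\eta$ and $\eta_{\min}$ be the largest and smallest $\eta_j$. The matrix $P$ is self-adjoint in the $A$-inner product and has spectrum in $[1,\kappa]$, where
$$\kappa=\frac1{1-\eta^2},\qquad \eta=\max_{0\ne v\in\mathbb C^p}\frac{2\,|\operatorname{Im}\{(Rv)^*\Sigma v\}|}{\|Rv\|^2+\|\Sigma v\|^2}.\tag{3}$$
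Thus ICF converges from every start if and only if $0<\omega<2/\kappa$. Moreover,
$$\kappa\le K,\quad \omega=\frac2{1+K}\quad\Longrightarrow\quad\|\Psi(\omega)\|_A\le\frac{K-1}{K+1}.\tag{4}$$

Their main theorem, that ICF converges for some $\omega\in(0,1]$, amounts to $\kappa<\infty$. Our main result, Theorem 6, concerns independent covariates with $p/n\to c\in(0,1)$. Asymptotically it gives the following, and both inequalities are best possible.

| Penalty | Size of $\kappa$ |
|---|---|
| any diagonal $\Sigma$ | $\kappa\le(1-c)^{-2}$ |
| $\sigma_1\le\dots\le\sigma_p$ | $\kappa\le(1-c)^{-1}$ |
| $\Sigma^2=\lambda I$ | $\kappa-1\sim4p\lambda/(n-p+\lambda)^2$ |

Section 2 strengthens the convergence theorem under its original hypotheses and shows that a dimension-free rate needs further assumptions. Section 3 treats random designs, first with independent and then with correlated covariates. Section 4 lists what remains open.

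## 2 ICF on an arbitrary design

### 2.1 Existing results

Besides their convergence theorem, Zhou and Guan (2019) proved that
$$\min_\omega\rho(\Psi(\omega))=\frac{\kappa-\mu}{\kappa+\mu},\qquad \mu=\frac1{1-\eta_{\min}^2}.\tag{5}$$
Since $\eta$ is unknown, they tune $\omega$ during the iteration, by a rule that presumes $\eta_{\min}\approx0$. Both the rule and the presumption were supported by experiments. We know of no later convergence analysis of ICF.

Other ways to update a factorized preconditioner after a diagonal shift were studied by Benzi and Bertaccini (2003) and Bellavia et al. (2011, 2012). Those preconditioners use real factors and differ from ICF.

### 2.2 A valid relaxation parameter is explicit

Write $\kappa^\star(R)=\sup_\Sigma\kappa$. The letter $Y$ always denotes a positive diagonal matrix.

**Proposition 1.** *The following hold for all $X$ and $\Sigma$.*

*(a) Let $0<b<1$ and $Y=\Sigma/\sqrt{1-b}$. Then $\kappa\le1/b$ if and only if $(R+iY)^*(R+iY)\succeq bY^2$. Consequently*
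$$\kappa^\star(R)=\sup_Y\|(RY^{-1}+iI)^{-1}\|^2.\tag{6}$$

*(b) $\displaystyle\kappa\le\prod_{j=1}^p\frac{\|X_j\|^2+\sigma_j^2}{R_{jj}^2+\sigma_j^2}$.*

*(c) If $R$ is invertible, then $\eta\le\|I-DR^{-1}\|$ for every real diagonal $D$.*

*Proof.* (a) We have $(R+iY)^*(R+iY)-bY^2=A+iS/\sqrt{1-b}$. This is positive semidefinite exactly when $\eta\le\sqrt{1-b}$. So for every $b\in(0,1)$, one side of (6) is at most $1/b$ if and only if the other is. Both sides are at least 1, the right side by letting $Y\to\infty$. Hence they are equal.

(b) The ratio $\det H/\det A$ is the product of $1-\eta_j^2$ over the pairs $\pm i\eta_j$, so it is at most $1/\kappa$. Now $\det H=\prod_j(R_{jj}^2+\sigma_j^2)$, and $\det A\le\prod_jA_{jj}$ by Hadamard's inequality.

(c) Since $(Dv)^*\Sigma v$ is real, the numerator in (3) is at most
$$2\|(R-D)v\|\,\|\Sigma v\|\le2\|I-DR^{-1}\|\,\|Rv\|\,\|\Sigma v\|.$$
The denominator is at least $2\|Rv\|\,\|\Sigma v\|$. ∎

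Taking $K$ in (4) to be the product in (b) gives a convergent $\omega\in(0,1]$. It is computed from the diagonals of $A$, $R$ and $\Sigma$ in $O(p)$ operations.

### 2.3 Self-tuned ICF always converges

The rule of Zhou and Guan uses $\omega_k$ in the step from $\beta^{(k)}$ to $\beta^{(k+1)}$. It sets $\omega_0=\omega_1=\omega_2=1$ and, for $k\ge2$,
$$\omega_{k+1}=\frac{2\omega_k}{1+\omega_k+\hat\rho_k},\qquad \hat\rho_k=\frac{\|\beta^{(k)}-\beta^{(k-1)}\|}{\|\beta^{(k-1)}-\beta^{(k-2)}\|}.\tag{7}$$
If two successive iterates coincide, they equal $\hat\beta$ and the iteration stops.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\chi=\|A\|\,\|A^{-1}\|$ and $\omega_*=c_0\kappa^{-4}\chi^{-3}$. For all $X$, $\Sigma$, $z$ and $\beta^{(0)}$, ICF with the rule (7) satisfies*
$$\|\beta^{(k)}-\hat\beta\|_A\le\omega_*^{-4}(1+\omega_*)^{-k}\,\|\beta^{(0)}-\hat\beta\|_A .$$

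*Proof.* Put $f_k=P(\beta^{(k)}-\hat\beta)$ and $x_k=\omega_k/\omega_{k+1}$. Then $f_{k+1}=(I-\omega_kP)f_k$ and $\beta^{(k+1)}-\beta^{(k)}=-\omega_kf_k$. By induction $0<\omega_k\le1$, so $\|f_{k+1}\|\le\kappa\sqrt\chi\,\|f_k\|$. We have $x_0=x_1=1$, and for $k\ge2$,
$$x_k=\frac{1+\omega_k+\hat\rho_k}2,\qquad \hat\rho_k=\frac{\|f_{k-1}\|}{x_{k-2}\|f_{k-2}\|},\qquad \frac12\le x_k\le2\kappa\sqrt\chi.\tag{8}$$

The main task is to prove that $\omega_l\ge\omega_*$ whenever $f_{l-2}\ne0$. Let $\alpha>0$ be a small absolute constant and $\bar\omega=\alpha/(\kappa\chi)$. We may assume $\omega_l\le\bar\omega$. Let $j\ge3$ be the least index such that $\omega_k\le\bar\omega$ for all $j\le k\le l$. Below, $C$ denotes absolute constants that do not depend on $\alpha$.

*Step 1: the error while $\omega_k$ is small.* For $j\le k\le l-2$, write
$$f_{k+1}=(1-\omega_k)(I-K_k)f_k,\qquad K_k=\frac{\omega_k}{1-\omega_k}(P-I).$$
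The matrix $K_k$ is $A$-self-adjoint with spectrum in $[0,2\alpha/\chi]$. Define
$$d_k=\frac{f_k^tAK_kf_k}{\|f_k\|_A^2},\qquad \gamma_k=\log\frac{\|(I-K_k)f_k\|}{\|f_k\|}.$$
Then
$$\frac{\|K_kf_k\|^2}{\|f_k\|^2}\le\chi\,\frac{\|K_kf_k\|_A^2}{\|f_k\|_A^2}\le2\alpha d_k\le4\alpha^2.$$
Hence $|\gamma_k|\le4\alpha$ and $\gamma_k^2\le8\alpha d_k$. Also $\|(I-K_k)f_k\|_A^2\le(1-d_k)\|f_k\|_A^2$. Telescope over any interval of such $k$ and compare the two norms at its ends. This gives
$$\sum\gamma_k\le\tfrac12\log\chi-\tfrac12\sum d_k\le\tfrac12\log\chi-\frac1{16\alpha}\sum\gamma_k^2.\tag{9}$$

*Step 2: the first six indices.* For $j+2\le k\le l$, equation (8) gives $x_k=\frac12(1+1/x_{k-2})+O(\alpha)$. For small $\alpha$, it follows that $x_k\le1.6$ when $j+2\le k\le l$, and then that $x_k\ge0.8$ when $j+4\le k\le l$. Since $\omega_{j-1}>\bar\omega$,
$$1/\omega_k\le C(\kappa\sqrt\chi)^3/\bar\omega\qquad\text{for } j\le k\le\min(l,j+6).\tag{10}$$
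So we may assume $l\ge j+6$.

*Step 3: the remaining indices.* Put $T_k=1/\omega_k-1$ and $\zeta_k=\log(T_{k+1}/T_k)$. For $j+4\le k\le l$ we have $e^{\zeta_k}=(x_k-\omega_k)/(1-\omega_k)\in[2/3,2]$. From (8),
$$2e^{\zeta_k}-1=\frac{\hat\rho_k}{1-\omega_k},\qquad \hat\rho_k=(1-\omega_{k-1})e^{\gamma_{k-2}-\zeta_{k-2}}.$$
With $\psi(\zeta)=\log(2e^\zeta-1)$, this becomes
$$\psi(\zeta_k)+\zeta_{k-2}=\gamma_{k-2}+\log\frac{1-\omega_{k-1}}{1-\omega_k}.\tag{11}$$
The last term is at most $\alpha|\zeta_{k-1}|$ in modulus, because the derivative of $\log(1-\omega)$ with respect to $\log T$ is $\omega$. On $[\log(2/3),\log2]$ we have $\psi'\ge4/3$ and $|\psi''|\le12$, while $\psi(0)=0$ and $\psi'(0)=2$.

All sums below run over $j+6\le k\le l$. By (11),
$$\tfrac43|\zeta_k|\le|\zeta_{k-2}|+\alpha|\zeta_{k-1}|+|\gamma_{k-2}|.$$
For $\alpha\le1/6$, Minkowski's inequality gives $\sum\zeta_k^2\le C(1+\sum\gamma_{k-2}^2)$. Now sum (11), using $\psi(\zeta)\ge2\zeta-6\zeta^2$. The last term of (11) telescopes, and we get
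$$3\sum\zeta_k\le\sum\gamma_{k-2}+C\sum\gamma_{k-2}^2+C.$$
For small $\alpha$, (9) bounds the right side by $\frac12\log\chi+C$. Thus $T_{l+1}\le C\chi^{1/6}T_{j+6}$. Together with (10) and $\omega_l\ge\omega_{l+1}/2$, this yields $1/\omega_l\le C\alpha^{-1}\kappa^4\chi^{8/3}$. So $\omega_l\ge\omega_*$ for a suitable $c_0$.

*Step 4: convergence.* The arithmetic–geometric mean inequality gives $x_h^2\ge(1+\omega_h)\hat\rho_h$ for $h\ge2$. If $f_k\ne0$, it follows that
$$\frac{\omega_k\|f_k\|}{\|f_0\|}=\prod_{h=2}^{k+1}\hat\rho_h\le\omega_{k+2}^{-2}(1+\omega_*)^{-k}.$$
Hence $\|f_k\|\le\omega_*^{-3}(1+\omega_*)^{-k}\|f_0\|$. Passing to the $A$-norm of the error costs a factor $\kappa\sqrt\chi\le1/\omega_*$. ∎

### 2.4 ICF can be exponentially slow

Good conditioning of $X$ does not control $\kappa$. Our example uses the approximate eigenvectors of triangular Toeplitz matrices described by Reichel and Trefethen (1992). Related nearly unitary triangular factors appear in Qi and He (2026).

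**Proposition 3.** *Let $\delta>0$ and $\theta=\tanh\{\pi/(2\delta)\}<1$. For every $p$ there is a design with all singular values in $[e^{-\pi\delta/4},e^{\pi\delta/4}]$ such that, for $\Sigma=I$,*
$$\kappa\ge\tfrac12e^{-\pi\delta/2}(\theta^{-2p}-1).$$

*Proof.* The function $h(\zeta)=\exp(\delta\arctan\zeta)$ has real Taylor coefficients and $h(0)=1$. In the unit disc, $|h|$ and $|1/h|$ are at most $e^{\pi\delta/4}$. Also $h(-i\theta)=-i$.

Let $\mathcal T$ be the infinite upper triangular Toeplitz matrix with symbol $h$, and let $R$ be its leading $p\times p$ block. Then $R^{-1}$ is the corresponding block for $1/h$. So $\|\mathcal T\|$, $\|R\|$ and $\|R^{-1}\|$ are at most $e^{\pi\delta/4}$.

The vector $w=((-i\theta)^k)_{k\ge0}$ satisfies $(\mathcal T+iI)w=0$. Split it as $w=(v,w')$ with $v\in\mathbb C^p$. Then $\|(R+iI)v\|\le e^{\pi\delta/4}\|w'\|$, and therefore
$$\frac{\|v\|^2}{2\kappa}\le(1-\eta)\,v^*Av\le v^*Hv\le e^{\pi\delta/2}\|w'\|^2=\frac{e^{\pi\delta/2}\|v\|^2}{\theta^{-2p}-1}.\qquad∎$$

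For odd $p$, the matrix $P$ has the eigenvalue 1. In this example every fixed $\omega$ then has $\rho(\Psi(\omega))\ge1-2/\kappa$, which is exponentially close to 1.

## 3 ICF has a dimension-free rate on random designs

Let $Z$ be an $n\times p$ matrix with independent entries of mean 0 and variance 1. Let $\Pi$ be either the identity or the projection that centers a vector. In Sections 3.1 and 3.2 we assume
$$X=\Pi Z,\qquad p/n\to c\in(0,1),\qquad \sup_{n,j,k}E|Z_{jk}|^{2r}<\infty\ \text{ for some } r>2.$$
Replacing $(X,\Sigma)$ by $(XD,\Sigma D)$, with $D$ positive diagonal, does not change $\kappa$. So unequal variances are covered by dividing each $\sigma_k$ by the standard deviation of its covariate.

### 3.1 The shifted Cholesky factor has a Marchenko–Pastur edge

Let $Q_k$ hold the first $k$ Gram–Schmidt vectors of $X$, completed within the range of $\Pi$ if the columns are dependent. Column $k$ of $R$ consists of a vector $g_k\in\mathbb R^{k-1}$ above the diagonal entry, where
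$$g_k=Q_{k-1}^tZ_k,\qquad R_{kk}^2=Z_k^t(\Pi-Q_{k-1}Q_{k-1}^t)Z_k.$$

Suppose $B_k$ is Hermitian and determined by $Z_1,\dots,Z_{k-1}$. Given those columns, $Z_k^tB_kZ_k-\operatorname{tr}B_k$ has mean zero and $r$-th absolute moment at most $C\|B_k\|_F^r$ (Bai and Silverstein, 2010, Lemma B.26). By Markov's inequality and a union bound, with probability tending to one,
$$|Z_k^tB_kZ_k-\operatorname{tr}B_k|\le\|B_k\|_F\,\sqrt n/\log n\qquad\text{for all }k\le p.\tag{12}$$
The same statements hold for quadratic forms in $g_k$. In particular, $R_{kk}^2=n-k+o_P(n)$ and $\|X_k\|^2=n+o_P(n)$, uniformly in $k$.

We verify the criterion of Proposition 1(a) one covariate at a time. The argument adapts the barrier method of Batson, Spielman and Srivastava (2012), in the random form of Srivastava and Vershynin (2013). Chafaï and Tikhomirov (2018) obtained sharp spectral edges from it by adding "regularity shifts". The penalty term in $\Phi_k$ below serves the same purpose.

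**Proposition 4.** *Fix $\varepsilon>0$ and let $m=(1-\varepsilon)n$. Let $Y=\operatorname{diag}(y_1,\dots,y_p)$ and $b_0>0$ be non-random, possibly depending on $n$. Set $U_0=0$ and*
$$\Delta_k=m-k+1-U_{k-1}+(1-b_{k-1})y_k^2,\qquad b_k=b_{k-1}\Big(1-\frac1{\Delta_k}\Big),\qquad U_k=U_{k-1}+y_k^2(b_{k-1}-b_k).\tag{13}$$
*Suppose $\liminf_n\min_{k\le p}\Delta_k/n>0$ and $U_p=O(n)$. Then for each $\delta>0$, with probability tending to one,*
$$(R+iY)^*(R+iY)\succeq(1-\delta)\,b_pY^2.$$

*Proof.* Let $W_k$ be the leading $k\times k$ block of $(R+iY)Y^{-1}$, and let $N_k=W_kW_k^*\succ0$. We must show that $\lambda_{\min}(N_p)\ge(1-\delta)b_p$. For $e^s<\lambda_{\min}(N_k)$, put
$$B_k(s)=e^s(N_k-e^sI)^{-1},\qquad u_k(s)=\operatorname{tr}B_k(s)=-\frac d{ds}\log\det(N_k-e^sI).$$
Then $B_k'=B_k+B_k^2$, so $u_k$ is positive, increasing and strictly convex for $k\ge1$. We set $u_0=0$ and $\lambda_{\min}(N_0)=\infty$.

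*Adding a column.* We have $N_k=(N_{k-1}\oplus0)+y_k^{-2}vv^*$ with $v=(g_k,R_{kk}+iy_k)$. For $e^s<\lambda_{\min}(N_{k-1})$, the matrix determinant lemma gives
$$\det(N_k-e^sI)=y_k^{-2}\det(N_{k-1}-e^sI)\,\pi_k(s),$$
where
$$\pi_k(s)=R_{kk}^2+(1-e^s)y_k^2-g_k^tB_{k-1}(s)g_k.$$
The leading block of order $k-1$ of $N_k-e^sI$ is positive definite. So $\pi_k(s)>0$ implies both $e^s<\lambda_{\min}(N_k)$ and
$$u_k(s)=u_{k-1}(s)+\frac{e^sy_k^2+g_k^tB_{k-1}'(s)g_k}{\pi_k(s)}.\tag{14}$$

*The potential.* Let $L=n\log n$ and
$$\Phi_k=\min\{u_k(s)+L(\log b_k-s):\ e^s\le b_k,\ e^s<\lambda_{\min}(N_k)\}.$$
The minimum is attained at a unique point $s_k$, and $\Phi_0=0$. The feasible set is a left half-line, so $u_k'(s_k)\le L$.

Put $t_k=s_{k-1}-\log(b_{k-1}/b_k)$, so that $t_k\le s_{k-1}-1/\Delta_k$. Abbreviate $B=B_{k-1}(t_k)$ and $B'=B_{k-1}'(t_k)$. These matrices are determined by the first $k-1$ columns, and $\operatorname{tr}B'\le L$. Hence $\|B\|_F\le\sqrt L$ and $\|B'\|_F\le L$.

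The variables $\xi_k=(g_k^tB'g_k-\operatorname{tr}B')/\Delta_k$ are martingale differences with variances $O(\log^2n)$. By Doob's inequality and (12), with probability tending to one, for all $k\le p$,
$$\sum_{j\le k}\xi_j\le\frac{\varepsilon n}3,\qquad g_k^tBg_k\le\operatorname{tr}B+\frac{\varepsilon n}3,\qquad R_{kk}^2\ge n-k+1-\frac{\varepsilon n}3.$$

*The induction.* On this event we claim that $\Phi_k\le U_k+\sum_{j\le k}\xi_j$ for all $k$. Assume it for $k-1$. Then
$$\operatorname{tr}B\le u_{k-1}(s_{k-1})\le\Phi_{k-1}\le U_{k-1}+\varepsilon n/3.$$
Since $e^{t_k}\le b_k\le b_{k-1}$, we obtain $\pi_k(t_k)\ge\Delta_k>0$. Thus $t_k$ is feasible for $\Phi_k$, and $\log b_k-t_k=\log b_{k-1}-s_{k-1}$. By (14) and the convexity of $u_{k-1}$,
$$\Phi_k-\Phi_{k-1}\le u_k(t_k)-u_{k-1}(s_{k-1})\le\frac{-\operatorname{tr}B'+b_{k-1}y_k^2+g_k^tB'g_k}{\Delta_k}=U_k-U_{k-1}+\xi_k.$$
This proves the claim.

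Finally, $L(\log b_p-s_p)\le\Phi_p=O(n)$. Therefore $\lambda_{\min}(N_p)>e^{s_p}\ge b_pe^{-O(1/\log n)}$. ∎

For Gaussian data, Bartlett's decomposition suggests what a scalar shift should do. Adding $iy$ increases each squared diagonal modulus by $y^2$, as $y^2$ further observations would. The next result confirms this at the lower edge, without normality.

**Proposition 5.** *For fixed $\tau>0$, in probability,*
$$n^{-1/2}s_{\min}(R+i\tau\sqrt n\,I)\to\sqrt{1+\tau^2}-\sqrt c.$$

*Proof.* Let $y=\tau\sqrt n$. For the lower bound, take $\varepsilon<1-c$, $Y=yI$, $a=\sqrt{p(m+y^2)}$ and $b_0=(m+y^2-a)/y^2$ in (13). Then $U_k=y^2(b_0-b_k)$ and $\Delta_k=a-k+1$, so Proposition 4 applies. Moreover,
$$b_py^2=b_0y^2(1-p/a)=\big(\sqrt{m+y^2}-\sqrt p\big)^2.$$
Now let $\varepsilon$ and $\delta$ decrease to 0.

For the upper bound, let $w_k$ be column $k$ of $(R+iyI)/\sqrt n$, and let $G_k=\sum_{j\le k}w_jw_j^*$. Independent centered entries with bounded fourth moments give $E\|Z\|=O(\sqrt n)$ (Latała, 2005). So $\max_k\|G_k\|=O_P(1)$. By (12), uniformly in $k$ and for each fixed $l\ge1$,
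$$w_k^*w_k=1+\tau^2+o_P(1),\qquad w_k^*G_{k-1}^lw_k=n^{-1}\operatorname{tr}G_{k-1}^l+o_P(1).\tag{15}$$
Expanding the $j$-th power shows that
$$\operatorname{tr}G_k^j-\operatorname{tr}G_{k-1}^j=\mathcal P_j\big(w_k^*w_k,\,w_k^*G_{k-1}w_k,\dots,w_k^*G_{k-1}^{j-1}w_k\big)$$
for a polynomial $\mathcal P_j$ that depends only on $j$. By induction on $j$, we get $n^{-1}\operatorname{tr}G_k^j=F_j(k/n)+o_P(1)$ uniformly in $k$, where
$$F_j(t)=\int_0^t\mathcal P_j\big(1+\tau^2,F_1(s),\dots,F_{j-1}(s)\big)\,ds.$$

The relations (15) also hold for independent vectors $w_k\sim N(0,I/n)$ of dimension $\lceil(1+\tau^2)n\rceil$. So our $G_p$ has the same limiting spectral moments as the Gram matrix of $p$ such vectors. By the Marchenko–Pastur theorem (Bai and Silverstein, 2010, Chapter 3), these are the moments of a law whose support is the interval with endpoints $(\sqrt{1+\tau^2}\pm\sqrt c)^2$. The spectral distribution of $G_p$ thus converges to that law. Hence $\lambda_{\min}(G_p)$ is at most the lower endpoint plus $o_P(1)$. ∎

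### 3.2 The rates for independent covariates are sharp

**Theorem 6.** *Under the assumptions above, the following hold.*

*(i) For every non-random sequence of penalties $\Sigma$, we have $\kappa\le(1-c)^{-2}+o_P(1)$.*

*(ii) If in addition $\sigma_1\le\dots\le\sigma_p$, then $\kappa\le(1-c)^{-1}+o_P(1)$.*

*(iii) For $\Sigma^2=\lambda I$,*
$$\kappa-1=(1+o_P(1))\frac{4p\lambda}{(n-p+\lambda)^2},\qquad \min_\omega\rho(\Psi(\omega))=(1+o_P(1))\frac{2p\lambda}{(n-p+\lambda)^2+2p\lambda},$$
*and $\eta_{\min}/\eta=O_P(n^{-1/2})$. These error bounds hold for the supremum over $\lambda>0$.*

*(iv) Neither constant in (i) and (ii) can be lowered, even for Gaussian $Z$.*

*Proof.* For (i) and (ii), fix a positive $b_*$ below $(1-c)^2$ or $1-c$, respectively, and put $Y=\Sigma/\sqrt{1-b_*}$. By Propositions 1(a) and 4, it suffices to choose $\varepsilon$ and $b_0$ so that the hypotheses on (13) hold and $\liminf b_p>b_*$.

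(i) Let $q=p+\varepsilon n$, with $\varepsilon$ small enough that $c+\varepsilon<1-\varepsilon$. Put $b_0=1-q/m$ and $a_k=m-k-U_k$. We show by induction that, for $k\le p$ and large $n$,
$$0<b_k\le b_0,\qquad a_k\ge(q-k)m/q.$$
Write $a=a_{k-1}$, $b=b_{k-1}$ and $\theta=a/\Delta_k$. Since $\Delta_k=a+(1-b)y_k^2\ge a\ge\varepsilon n$, we have $0<b_k<b$ and $0<\theta\le1$. Also
$$d:=U_k-U_{k-1}=\frac{(1-\theta)b}{1-b}\le\frac mq-1.$$
So $a_k=a-1-d\ge a-m/q$. This completes the induction and shows that $U_p=O(n)$.

Now consider $\Gamma_k=b_k\{1-(q-k)/a_k\}$. With $j=q-k+1$,
$$\Gamma_k-\Gamma_{k-1}=\frac b{a\,a_k}\big\{(a-\theta)(a-j-d)-(a-j)(a-1-d)\big\}=\frac{b(1-\theta)}{a\,a_k(1-b)}\big\{a(1-b)-j+b\theta\big\}.$$
This is nonnegative, because $a\ge jm/q$ and $1-b\ge q/m$. Hence $b_p\ge\Gamma_p\ge\Gamma_0=(1-q/m)^2$. The limit of the last quantity exceeds $b_*$ for small $\varepsilon$.

(ii) Take $\varepsilon<1-c$ and $b_0=1-\varepsilon$. Since the $y_k$ are nondecreasing, induction gives
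$$U_{k-1}\le y_k^2(b_0-b_{k-1}),\qquad \Delta_k\ge m-k+1+\varepsilon y_k^2.$$
Hence $U_k-U_{k-1}\le1/\varepsilon$ and $b_p\ge(1-\varepsilon)(1-p/m)$. Again a small $\varepsilon$ suffices.

(iii) Put $V=R/\sqrt n$, $\ell=\lambda/n$, and
$$\phi(\tau)=\lambda_{\min}\{V^tV+i\tau(V^t-V)\}=s_{\min}^2(V+i\tau I)-\tau^2.$$
For $\tau>0$, we have $\eta\le\sqrt\ell/\tau$ if and only if $\phi(\tau)+\ell\ge0$. By Proposition 5,
$$\phi(\tau)\to\bar\phi(\tau)=1+c-2\sqrt{c(1+\tau^2)}.$$
The positive root $\tau_\ell$ of $\bar\phi+\ell$ satisfies
$$\tau_\ell^2=\frac{(1-c+\ell)^2+4c\ell}{4c},\qquad \tau_\ell\ge\tau_0>0.$$

The function $\phi$ is concave and even, so it is nonincreasing on $[0,\infty)$. Its convergence is therefore uniform on compact subsets of $(0,\infty)$. For large $\tau$ we use
$$0\le\phi(\tau)+\tau\|V^t-V\|\le\|V\|^2=O_P(1).$$
This shows that $\phi(\tau)/\tau$ varies by at most $\|V\|^2/T$ on $[T,\infty)$. Since $\bar\phi(\tau)/\tau$ has a limit at infinity,
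$$\sup_{\tau\ge\tau_0/2}|\phi(\tau)-\bar\phi(\tau)|/\tau=o_P(1).$$

On $[\tau_0/2,\infty)$, the derivative $\bar\phi'$ is bounded above by a negative constant. So for fixed $\delta\in(0,1/2)$, with probability tending to one,
$$\phi((1+\delta)\tau_\ell)+\ell<0<\phi((1-\delta)\tau_\ell)+\ell\qquad\text{for all }\ell>0.$$
Thus $\eta^2=(1+o_P(1))\,\ell/\tau_\ell^2$ uniformly in $\ell$. Because $\ell/\tau_\ell^2\le c<1$, the formula for $\kappa-1=\eta^2/(1-\eta^2)$ follows.

Next, $s_{\min}(R^t-R)=O_P(1)$. For odd $p$ it is zero. For even $p$, the leading block of order $p-1$ has a real unit null vector $v$, which we choose independently of $Z_p$. Then $\|(R^t-R)(v,0)\|=|g_p^tv|$ has second moment 1.

Also $\lambda_{\min}(A)\ge n\phi(\tau_0/2)+\lambda$, and $\bar\phi(\tau_0/2)>0$. Hence, uniformly in $\lambda$,
$$\eta_{\min}\le\frac{s_{\min}(S)}{\lambda_{\min}(A)}=O_P(1)\frac{\sqrt\lambda}{n+\lambda}=O_P(n^{-1/2})\,\eta.$$
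The formula for the optimal spectral radius now follows from (5).

(iv) Taking $\lambda=n-p$ in (iii) shows that (ii) is sharp. For (i), split $X=(X_{(1)},X_{(2)})$ into halves and let $\Sigma=\operatorname{diag}(tI,t^{-1}I)$. For real $w$ with $R_{12}w\ne0$, insert into (3) the vector
$$v=(i\alpha R_{12}w/t,\ w),\qquad \alpha=\|X_{(2)}w\|/\|R_{12}w\|.$$
This gives $\liminf_{t\to\infty}\eta\ge\|R_{12}w\|/\|X_{(2)}w\|$. The maximum of this ratio over $w$ is the largest sample canonical correlation between the halves.

For independent Gaussian blocks with aspect ratios $c_1+c_2<1$, the empirical law of the squared canonical correlations converges to a law with upper endpoint $\{\sqrt{c_1(1-c_2)}+\sqrt{c_2(1-c_1)}\}^2$ (Wachter, 1980). For $c_1=c_2=c/2$, the endpoint is $1-(1-c)^2$. A non-random sequence $t_n$ that grows fast enough therefore gives $\kappa\ge(1-c)^{-2}-o_P(1)$. ∎

Part (iii) justifies the presumption $\eta_{\min}\approx0$ for independent covariates. It also accounts for the observed speed of ICF. At $n=3000$, $p=1000$ and $\lambda=4$, the formula gives a convergence factor of about $0.002$. The standard Chebyshev factor for unpreconditioned conjugate gradients is about $0.58$ there.

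Unrelaxed ICF ($\omega=1$) converges exactly when $\kappa<2$. So the threshold for convergence under all ridge penalties is $c=1/2$, and under general non-random diagonal penalties it is $c=1-1/\sqrt2$. Sorting the covariates by standardized penalty restores the threshold $1/2$. After sorting, $\omega=2(1-c)/(2-c)$ gives a convergence factor of at most $c/(2-c)+o_P(1)$.

### 3.3 Correlated designs inherit a bounded rate from the population

Now let $X=\Pi ZR_0$, where $R_0$ is upper triangular with positive diagonal. This includes Gaussian rows with any nonsingular covariance $R_0^tR_0$. The proof below uses the near-nilpotence of triangular random matrices, familiar from Dykema and Haagerup (2004).

**Theorem 7.** *Suppose $p\le cn$ with $c<1$, and $Ee^{tZ_{jk}}\le e^{\nu t^2/2}$ for all real $t$. For every $K_0$ there are $K,\gamma>0$, depending only on $c$, $\nu$ and $K_0$, such that with probability at least $1-Ke^{-\gamma n}$ the following hold for all $R_0$ simultaneously.*

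*(a) If one of $\kappa^\star(R_0)$ and $\kappa^\star(R)$ is at most $K_0$, the other is at most $K$.*

*(b) The condition number of $X^tX$ is at most $K$ times that of $R_0^tR_0$.*

*Proof.* Let $\sqrt n\,V$ be the triangular factor of $\Pi Z$, and let $q_j$ be its Gram–Schmidt vectors. Then $R=\sqrt n\,VR_0$ and $\kappa^\star(R)=\kappa^\star(VR_0)$.

*The random factor.* For a projection $B$, the Hanson–Wright inequality gives
$$\Pr(|Z_k^tBZ_k-\operatorname{tr}B|>tn)\le2e^{-c_\nu t^2n},\qquad 0<t\le1$$
(Rudelson and Vershynin, 2013). So $(1-c)/2\le V_{kk}^2\le2$ for all $k$, outside an event of exponentially small probability.

Let $V^\circ$ be the strictly upper triangular part of $V$. For real unit vectors $u,v$,
$$\sqrt n\,u^tV^\circ v=\sum_kv_k\Big(\sum_{j<k}u_jq_j\Big)^tZ_k.$$
The vector in parentheses has norm at most 1 and is determined by earlier columns. By successive conditioning, the sum has moment generating function at most $e^{\nu t^2/2}$. Using $1/4$-nets, for any index set $J$,
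$$\Pr(\|V^\circ_{JJ}\|>\delta)\le9^{2|J|}e^{-n\delta^2/(8\nu)}.$$
Given $\delta$, split the indices into at most $d$ consecutive blocks of size at most $\lceil p/d\rceil$, with $d=d(\delta,\nu)$ large. Outside an exponentially unlikely event, every diagonal block of $V^\circ$ has norm at most $\delta$, and $\|V^\circ\|\le C(\nu)$. The rest of the proof is deterministic.

*Block inversion.* Suppose $G$ is block upper triangular for this partition, and its diagonal blocks have inverses of norm at most $a$. The Neumann series about the block diagonal terminates, so
$$\|G^{-1}\|\le a\sum_{j=0}^{d-1}(2a\|G\|)^j.\tag{16}$$
For small $\delta$, this bounds $\|V^{-1}\|$ and proves (b).

The diagonal blocks of $V^{-1}$ are the inverses of those of $V$. So both $W=V$ and $W=V^{-1}$ have the form $D+E$, with $D$ positive diagonal and $E$ strictly upper triangular, where:

- $\|D\|$ and $\|D^{-1}\|$ are at most $C_1=C_1(c)$;
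- the diagonal blocks of $E$ have norm at most $C_1\delta$;
- $\|E\|\le C_2(c,\nu,\delta)$.

*Transfer of the bound.* Let $R_1$ be upper triangular with $\kappa^\star(R_1)\le K_0$. For any $Y$, put $T=R_1Y^{-1}$ and
$$F=(DT+iI)^{-1}=D(TD+iI)^{-1}D^{-1}.$$
By (6), $\|F\|\le C_1^2\sqrt{K_0}$. So the upper triangular matrix $TF=D^{-1}(I-iF)$ is bounded in terms of $c$ and $K_0$ alone. Choose $\delta$ so that the diagonal blocks of $ETF$ have norm at most $1/2$. Then (16) bounds
$$(WT+iI)^{-1}=F(I+ETF)^{-1}$$
uniformly in $Y$. By (6), $\kappa^\star(WR_1)\le K$. Apply this with $(W,R_1)=(V,R_0)$ and with $(W,R_1)=(V^{-1},VR_0)$ to obtain (a). ∎

For example, take the covariance $(\varrho^{|j-k|})$ with $|\varrho|<1$. Let $s=\sqrt{1-\varrho^2}$ and $D=\operatorname{diag}(s^2,s,\dots,s)$. The rows of $I-DR_0^{-1}$ are orthogonal and have norm at most $|\varrho|$. Proposition 1(c) gives $\kappa^\star(R_0)\le1/(1-\varrho^2)$, so Theorem 7 applies for every $c<1$.

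In BVSR, the model, its ordering and the penalty all depend on the data. The exponential probability bound allows for this under a block model of linkage disequilibrium.

**Corollary 8.** *Suppose $M\ge3$ candidate covariates have independent, identically distributed centered Gaussian rows. Suppose the covariance is a block diagonal correlation matrix whose blocks have determinants at least $1/K_0$. There are $K,\gamma>0$, depending only on $K_0$, such that with probability at least $1-Ke^{-\gamma n}$, every ordered selection of $p\le\gamma n/\log M$ covariates has both properties below.*

*(a) $\kappa\le K$ for every $\Sigma$.*

*(b) For every $\Sigma^2=\lambda I$ and $0<\epsilon\le1/2$, self-tuned ICF reduces the $A$-norm of the error by a factor $\epsilon$ in at most $Kp^2\log(1/\epsilon)$ operations, given $R$.*

*Proof.* A principal minor of a correlation matrix is at least its determinant. So any selection again has blocks with determinants at least $1/K_0$. In any ordering, its Cholesky factor $R_0$ has zero entries between different blocks. The population versions of $A$ and $S$ are therefore direct sums, and Proposition 1(b), applied to each block, gives $\kappa^\star(R_0)\le K_0$.

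The eigenvalues $\mu_j$ of a block satisfy $\sum_j(\mu_j-1-\log\mu_j)\le\log K_0$, and each term is nonnegative. So the condition number of $R_0^tR_0$ is bounded in terms of $K_0$.

There are at most $2e^{\gamma n}$ ordered selections. Take $\gamma$ small, apply Theorem 7 with $c=1/2$ to each selection, and use a union bound. This proves (a) and bounds the condition number of $X^tX$. The latter is at least $\chi$ when $\Sigma^2=\lambda I$, so Theorem 2 gives (b). ∎

## 4 Discussion

ICF with the tuning rule used in practice converges on every design. Proposition 3 shows that no fixed relaxation parameter gives a dimension-free rate in general, even when the design is well conditioned. Theorem 6 gives sharp rates for independent covariates. Corollary 8 establishes the quadratic cost per solve that motivated the algorithm, uniformly over the sparse models that a sampler may visit.

The powers of $\kappa$ and $\chi$ in Theorem 2 and the constant in Theorem 7 are not claimed to be sharp. In particular, we have not shown that self-tuning attains the optimal factor in Theorem 6(iii). The exact limit for a given non-scalar penalty and the rates for $p\ge n$ also remain open. All statements concern exact arithmetic.
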